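# On the Limits of Anderson Acceleration for the Fast Informed Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much *Anderson acceleration* (AA), or any other scale-invariant rule for combining past residuals, can speed up the *fast informed bound* (FIB) method. We consider partially observable Markov decision processes (POMDPs) in which the agent decides when to stop a reversible hidden Markov chain. With $H=1/(1-\gamma)$, the iteration count of plain FIB scales as $H$, and reversibility suggests an improvement to $H^{1/2}$. We prove that the optimal worst-case order is $H^{3/5}$. We then study simulation-based FIB with $N$ samples per state. For symmetric hidden dynamics, the optimal order is $H^{3/5}+H/N^{2/5}$, up to logarithmic factors. The best speed-up that can be guaranteed is therefore $\min\{H,N\}^{2/5}$. The upper bounds hold globally for the nonlinear operator, and the lower bounds use two actions and three observations.

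## I. Introduction

Exact planning under partial observability is intractable, so POMDP solvers rely on inexpensive approximations of the value function. Two standard choices are FIB [1] and QMDP [2]. Both are computed by iterating a $\gamma$-contraction, which is slow when the discount factor $\gamma$ is close to one.

Ermis, Park and Yang [3] applied AA [4] to FIB and reported substantial savings. They also built the FIB operator from simulator samples, observed that larger samples led to fewer iterations, and conjectured that a more accurate operator helps AA. Their analysis gives convergence and a residual bound, but no accelerated rate. A sequel [5] treats entropy-regularized operators.

More is known under full observation. Goyal and Grand-Clément [6] showed that first-order methods cannot beat value iteration on general problems, whereas a policy with a reversible chain can be evaluated at the square-root rate. Anchoring [7] improves the residual bound but keeps the linear rate $\gamma$. Akian et al. [8] accelerate affine problems with suitable complex spectra and point out the difficulty of the nonlinear case. Potential theory gives optimal rates for linear systems [9] and local rates for games [10]. The global method of [11] needs separate oracles for two parts of the operator. Ordinary AA can diverge even on contractions [12].

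We ask how large a speed-up is possible for FIB when the hidden dynamics are reversible, and how it depends on the sample size. The answer has three parts.

First, reversibility confines every linearization of FIB to a sector of half-angle $\pi/6$. This yields a global iteration bound of order $H^{3/5}$ (Theorem 1).

Second, a slightly wider sector survives sampling after a shift of about $1/N$, simultaneously for all decision rules. This yields the order $H^{3/5}+H/N^{2/5}$ (Theorem 2).

Third, both bounds are sharp (Theorems 3 and 4). The second term is necessary because sampling can give a symmetric chain a systematic drift.

The step from a sector condition to a convergence rate (Proposition 1) is an auxiliary tool, for which we claim no priority. We prove it in full by the multiplier method of [13]–[15].

## II. Background

Throughout, $H:=1/(1-\gamma)\ge100$. The letters $C,c$ and the $O(\cdot)$ notation refer to positive absolute constants. Inequalities between matrices are entrywise, except for the semidefinite order $\preceq$.

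### A. Partially Observable Stopping Problems

The hidden state lies in a finite set $\mathcal S$. The action *continue* earns $r(s)$, moves the state to $s'$ with probability $T(s,s')$, and produces the observation $o$ with probability $\Omega(s',o)$. Every other action $a$ earns $\psi_a(s)$ and ends the process. The action and observation sets are finite.

We assume that $T$ is reversible: $\nu(s)T(s,s')=\nu(s')T(s',s)$ for a probability vector $\nu$ with smallest entry $\nu_{\min}>0$. Put
$$
\langle x,y\rangle:=\sum_s\nu(s)x_s\overline{y_s},\qquad
\mathcal E(z):=\langle (I-T)z,z\rangle=\frac12\sum_{s,s'}\nu(s)T(s,s')|z_s-z_{s'}|^2,
$$
and let $\|\cdot\|$ be the associated norm.

### B. Fast Informed Bound Method

The $\alpha$-vector of a terminal action is $\psi_a$, and we fix it at this value. The remaining vector $\alpha\in\mathbb R^{\mathcal S}$ is updated by
$$
(F\alpha)(s)=r(s)+\gamma\sum_o\max\Big\{\sum_{s'}T(s,s')\Omega(s',o)\alpha(s'),\ \max_a\sum_{s'}T(s,s')\Omega(s',o)\psi_a(s')\Big\}. \tag{1}
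$$
This operator is a $\gamma$-contraction in $\|\cdot\|_\infty$. We denote its fixed point by $\alpha^\star$ and its residual by $G(\alpha):=\alpha-F\alpha$.

The operator is piecewise affine. On each piece, a decision to continue or stop is fixed for each pair $(s,o)$. Its Jacobian is therefore $\gamma Q$ for some $0\le Q\le T$.

### C. Anderson-Type Methods

Let $g^k:=G(\alpha^k)$. An *Anderson-type method* generates
$$
\alpha^{k+1}=\alpha^0+\sum_{j=0}^k c_j^k g^j .
$$
The real coefficients $c_j^k$ may be arbitrary functions of the model and of $g^0,\dots,g^k$. We require only that they do not change when all residuals are multiplied by the same positive number.

This class contains fixed-point iteration, momentum methods, anchoring, and AA with any memory. It also contains the AA-FIB algorithm of [3], whose regularized least-squares weights and safeguard test are both scale invariant.

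Two comparisons explain our setting.

1. With two moving actions, even symmetric dynamics allow no speed-up. Take a long, fully observed path $0,1,2,\dots$ with reward one at state $0$. Let one action swap the endpoints of the odd edges, and the other those of the even edges. From $\alpha^0=0$, the iterate $\alpha^k$ vanishes at state $k$, whose value is $\gamma^kH$. This is the chain argument of [6].

2. For stopping problems, QMDP uses $F_Q\alpha=r+\gamma T\max\{\alpha,\psi\}$, where $\psi=\max_a\psi_a$. The update $\alpha^{k+1}=(1+\beta)F_Q\alpha^k-\beta F_Q\alpha^{k-1}$ is Nesterov's projected method [16] for minimizing $\frac12\langle(I-\gamma T)v,v\rangle-\langle r,v\rangle$ over $v\ge\psi$. With the standard $\beta$, it attains the order $H^{1/2}$ whenever $T\succeq0$.

## III. Accelerated FIB Algorithm

Let $\Sigma_\theta:=\{0\}\cup\{w\in\mathbb C:|\arg w|\le\theta\}$. Let $\mathcal D(\theta,\kappa)$ be the set of real matrices $D$ with $\|D\|\le\kappa$ and $\langle Dz,z\rangle\in\Sigma_\theta$ for all complex $z$. This set is closed and convex, and it contains $0$.

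### A. Fixed-Weight Acceleration for FIB

The decisions in (1) can delete a transition while keeping its reverse. The next lemma bounds the resulting asymmetry. It uses a reduction to two states, as is done for symmetric semigroups in [17].

**Lemma 1.** *If $0\le Q\le T$, then $\|Q\|\le1$. Moreover, for every complex $z$, the number $w:=\langle(I-Q)z,z\rangle$ satisfies $w\in\Sigma_{\pi/6}$ and $\operatorname{Re}w\ge\mathcal E(z)/2$.*

*Proof.* The norm bound follows from $|Qz|\le T|z|$. Write $Q(s,s')=q_{ss'}T(s,s')$ with $q_{ss'}\in[0,1]$. By reversibility,
$$
w=\frac12\sum_{s,s'}\nu(s)T(s,s')\Big[|z_s|^2+|z_{s'}|^2-q_{ss'}z_{s'}\overline{z_s}-q_{s's}z_s\overline{z_{s'}}\Big].
$$
Each bracket is a convex combination of its values at the four corners of $[0,1]^2$. At $(0,0)$ it equals $\rho:=|z_s|^2+|z_{s'}|^2$, and at $(1,1)$ it equals $|z_s-z_{s'}|^2$. At the other two corners it lies in the disc with center $\rho$ and radius $\rho/2$, which is contained in $\Sigma_{\pi/6}$. Its real part there is the average of the first two values. All four real parts are thus at least $|z_s-z_{s'}|^2/2$. ∎

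To exploit the sector, we use convolution weights of fractional order, similar to those in [18]. The absolute constants $b$ and $\Lambda$ are fixed in the proof of Proposition 1.

**Algorithm 1.** *Input:* a map $G$, a vector $\alpha^0$, and parameters $\mu>0$, $\kappa\ge1$, $\theta\in[\pi/6,\pi/3]$.

1. Set $p:=2-2\theta/\pi$ and $\tau:=(\Lambda\kappa)^{1/p}$.
2. Define the weights $w_j$ by
$$
W(\zeta)=\sum_{j\ge1}w_j\zeta^j:=\frac{\zeta\,(1+b(1-\zeta))}{(1+\tau(1-\zeta))^{p}} .
$$
3. For $k=1,2,\dots$, set
$$
\alpha^k:=\alpha^0+\sum_{j=1}^kw_j\big(\alpha^{k-j}-\alpha^0-\mu^{-1}G(\alpha^{k-j})\big).
$$

This is an Anderson-type method with one evaluation of $G$ per iteration.

### B. Simulation Method

For each state, draw $N$ independent samples of the next state and observation. Here $N$ is the sample size $|J|$ of [3]. Replacing the probabilities in (1) by empirical frequencies gives an operator $\hat F$, with residual $\hat G$ and fixed point $\hat\alpha$. The samples are drawn once and kept.

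The Jacobians of $\hat F$ are $\gamma Q$ with $0\le Q\le\hat T$, where $\hat T$ is the empirical transition matrix. Lemma 1 no longer applies, since a sampled transition may have no sampled reverse. The following substitute requires no lower bound on the nonzero entries of $T$.

**Lemma 2.** *Let $T$ be symmetric and $0<\delta\le1/2$. For a sufficiently large absolute constant $C_1$, put*
$$
\ell:=\log\frac{2N|\mathcal S|}{\delta},\qquad \lambda_0:=\frac{C_1\ell^3\log H}{N},\qquad \hat\theta:=\frac\pi6+\frac1{\log H}.
$$
*If $\lambda_0\le1$, then with probability at least $1-\delta$,*
$$
(1+\lambda_0)I-Q\in\mathcal D(\hat\theta,21)\qquad\text{for all }0\le Q\le\hat T .
$$

*Proof.* We take $\nu$ uniform and rescale the inner product to the Euclidean one. Put $\varepsilon:=\sqrt{\ell/N}\le1$.

*Step 1: quadratic forms.* We combine effective resistances with matrix concentration, following the idea of [19]. Fix $\lambda\in[\varepsilon^2,1]$. Let $L:=I-T$, $M:=L+\lambda I$ and $d_{ss'}:=\mathbf 1_{s'}-\mathbf 1_s$. If $s'_j$ is the $j$th sampled successor of $s$, then
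$$
M^{-1/2}(\hat T-T)M^{-1/2}=\sum_{s,j}(X_{sj}-\mathbb EX_{sj}),\qquad X_{sj}:=\frac1NM^{-1/2}\mathbf 1_sd_{ss'_j}^\top M^{-1/2}.
$$
The centered summands have norm at most $3/(N\lambda)$. Since $\sum_{s,s'}T(s,s')d_{ss'}d_{ss'}^\top=2L$, we also have $\sum\mathbb EX_{sj}^\top X_{sj}\preceq 2I/(N\lambda)$.

For the other variance, let $R_{ss'}:=d_{ss'}^\top M^{-1}d_{ss'}\le2/\lambda$. For $U\subset\mathcal S$, the matrix $L_U:=\frac12\sum_{s,s'\in U}T(s,s')d_{ss'}d_{ss'}^\top$ has rank at most $|U|$ and satisfies $L_U\preceq M$. Hence
$$
\sum_{s,s'\in U}T(s,s')R_{ss'}=2\operatorname{tr}(M^{-1}L_U)\le2|U|.
$$
For real $x$, use $x_s^2\le2\min\{x_s^2,x_{s'}^2\}+2(x_s-x_{s'})^2$, and integrate the last bound over the sets $U=\{s:x_s^2>t\}$. This gives
$$
\sum_{s,s'}T(s,s')R_{ss'}x_s^2\le4\|x\|^2+\frac8\lambda\mathcal E(x)\le\frac8\lambda x^\top Mx .
$$
Therefore $\sum\mathbb EX_{sj}X_{sj}^\top\preceq8I/(N\lambda)$. Centering only decreases the two variance sums.

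The matrix Bernstein inequality [20, Thm. 1.6] concerns independent centered $m\times m$ matrices with norms at most $B$ and both variance sums of norm at most $v$. It states that their sum has norm at least $t$ with probability at most $2m\exp(-t^2/(2v+2Bt/3))$. Thus
$$
\|M^{-1/2}(\hat T-T)M^{-1/2}\|\le6\varepsilon/\sqrt\lambda
$$
except with probability $\delta/N$. With probability at least $1-\delta$, this holds for all powers of two $\lambda\in[\varepsilon^2,1]$. We work on this event.

Taking $\lambda=1$ gives $\|Q\|\le\|\hat T\|\le19$. Taking $\lambda$ within a factor two of $\max\{\mathcal E(z),\varepsilon^2\}$ gives
$$
|\langle(\hat T-T)z,z\rangle|\le C\varepsilon\sqrt{\mathcal E(z)}+C\varepsilon^2\qquad(\|z\|=1). \tag{2}
$$

*Step 2: all decision rules at once.* Let $\|z\|=1$, write $z_s=|z_s|e^{i\vartheta_s}$, and let $\phi=\pm(\pi/2-\hat\theta)$. For $P\in\{T,\hat T\}$, define
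$$
h_P:=\max_{0\le Q\le P}\operatorname{Re}\big(e^{i\phi}\langle Qz,z\rangle\big)=\sum_{s,s'}P(s,s')|z_s||z_{s'}|\,[\cos(\phi+\vartheta_{s'}-\vartheta_s)]_+ .
$$
The Fourier coefficients $c_m$ of $[\cos(\cdot)]_+$ satisfy $|c_m|\le1/(1+m^2)$. With $z^{(m)}_s:=|z_s|e^{im\vartheta_s}$, we obtain
$$
h_P=\sum_{m\in\mathbb Z}c_me^{im\phi}\langle Pz^{(m)},z^{(m)}\rangle .
$$
We have $\mathcal E(z^{(m)})\le2$. Since $|\sin mx|\le|m||\sin x|$, we also have $\mathcal E(z^{(m)})\le\max\{1,m^2\}\mathcal E(z)$. Apply (2) to each term, using the first bound for $|m|>N$ and the second for $|m|\le N$. Then
$$
|h_{\hat T}-h_T|\le C\varepsilon\ell\sqrt{\mathcal E(z)}+C\varepsilon^2 .
$$
Lemma 1 gives $\cos\phi-h_T\ge\frac12\mathcal E(z)\sin(1/\log H)$. Minimizing over $\mathcal E(z)\ge0$ yields
$$
\cos\phi-h_{\hat T}\ge-C\varepsilon^2\ell^2\log H\ge-\lambda_0\cos\phi,
$$
where we used $\cos\phi\ge1/2$. Hence $\operatorname{Re}\big(e^{i\phi}\langle((1+\lambda_0)I-Q)z,z\rangle\big)\ge0$ for both signs of $\phi$. These two half-planes intersect in $\Sigma_{\hat\theta}$. ∎

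### C. Error Bound and Convergence

Fix $\theta\in[\pi/6,\pi/3]$. A matrix $D\in\mathcal D(\theta,\kappa)$ with symmetric part $S$ can be written as $S^{1/2}(I+B)S^{1/2}$, where $B$ is skew and $\|B\|\le\tan\theta$. Since $\|I+B\|\le2$,
$$
\|Dx\|^2\le4\kappa\langle Dx,x\rangle\qquad\text{for real }x. \tag{3}
$$

Call a smooth map $\Phi$ *admissible* if $\Phi(0)=0$ and all its Jacobians lie in $\mathcal D(\theta,\kappa)$. By convexity, $\Phi(x)-\Phi(x')=D(x-x')$ for some $D$ in this set. For $0<\sigma\le1$, put
$$
\Phi_t(x):=e^{\sigma t}\Phi(e^{-\sigma t}x),\qquad d(\omega):=2\cosh\sigma-2\cos\omega\ge\sigma^2 .
$$
A tilde denotes the Fourier transform, so $\tilde u(\omega)=\sum_ku_ke^{-i\omega k}$ for a sequence $u$.

**Lemma 3.** *There is a function $\Pi$ on $[-\pi,\pi]$, depending only on $\theta$ and $\sigma$, with $\Pi(-\omega)=\overline{\Pi(\omega)}$, $\operatorname{Re}\Pi>0$, $|\Pi|\le8$, and*
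$$
\operatorname{Re}\Pi=\omega+O(\sigma+\omega^2),\qquad \operatorname{Im}\Pi=\omega\cot\theta+O(\sigma\omega+\omega^2)\qquad(0\le\omega\le1). \tag{4}
$$
*For every admissible $\Phi$ and every $u\in\ell_2(\mathbb Z)$, the sequence $v_k:=\Phi_k(u_k)$ satisfies*
$$
\operatorname{Re}\int_{-\pi}^{\pi}\Pi\,\langle\tilde u,\tilde v\rangle\,d\omega\ \ge\ \frac1{4\kappa}\int_{-\pi}^{\pi}d(\omega)\|\tilde v\|^2d\omega. \tag{5}
$$

*Proof.* *Step 1: continuous time.* Put $\varrho:=\cot\theta$, and let $P$ be the Fourier multiplier on $\mathbb R$ with symbol
$$
P(\omega):=\sqrt{\omega^2+(1+\varrho^2)\sigma^2}+i\varrho\omega .
$$
We claim that every real function $z$ in the Sobolev space $W^{1,2}(\mathbb R)$ satisfies
$$
\int_{\mathbb R}\langle\Phi_t(z(t)),(Pz)(t)\rangle\,dt\ge0. \tag{6}
$$
The maps $\Phi_t$ are $\kappa$-Lipschitz, so by density we may assume $\tilde z\in C_c^\infty$. We extend $z$ to a half-plane, in the spirit of [21]:
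$$
X(t,y):=\frac{e^{-\sigma t}}{2\pi}\int\tilde z(\omega)\,e^{i\omega t-(\varrho\sigma+\operatorname{Re}P(\omega))y}\,d\omega,\qquad y\ge0 .
$$
Let $U:=X_t+\varrho X_y$ and $V:=X_y-\varrho X_t$. Substitution on each Fourier mode gives
$$
U_t+V_y+2\sigma U=0,\qquad V(t,0)=-e^{-\sigma t}(Pz)(t).
$$
With $D:=\Phi'(X)$, the field $e^{2\sigma t}\big(\langle\Phi(X),U\rangle,\langle\Phi(X),V\rangle\big)$ therefore has divergence
$$
e^{2\sigma t}\big(\langle DX_t,U\rangle+\langle DX_y,V\rangle\big)=e^{2\sigma t}(\operatorname{Re}w-\varrho\operatorname{Im}w)\ge0,
$$
where $w:=\langle D(X_t+iX_y),X_t+iX_y\rangle\in\Sigma_\theta$. The field decays rapidly in $t$ and exponentially in $y$. The divergence theorem proves (6).

*Step 2: discrete time.* Let $\mathbf u,\mathbf v$ be the step functions equal to $u_k,v_k$ on $[k-\frac12,k+\frac12)$. Put $a:=e^{\sigma/2}$, $z:=(a+P)^{-1}\mathbf u$ and $y(t):=\Phi_t(z(t))$. Monotonicity of $\Phi$ at the points $e^{-\sigma k}u_k$ and $e^{-\sigma t}z(t)$ gives
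$$
e^{\sigma(t-k)}\langle v_k,u_k\rangle+e^{\sigma(k-t)}\langle y,z\rangle\ge\langle v_k,z\rangle+\langle y,u_k\rangle .
$$
Both inner products on the left are nonnegative. For $|t-k|\le\frac12$, we may thus replace both exponentials by $a$. This gives
$$
\langle\mathbf v,a\mathbf u-z\rangle\ge\langle y,\mathbf u-az\rangle=\langle y,Pz\rangle .
$$
Integrating and using (6) and Parseval's identity, we get $\operatorname{Re}\int_{-\pi}^\pi\Pi_1\langle\tilde u,\tilde v\rangle\ge0$, where
$$
\Pi_1(\omega):=a-\sum_{m\in\mathbb Z}\frac{h(\omega+2\pi m)}{a+P(\omega+2\pi m)},\qquad h(\omega):=\frac{\sin^2(\omega/2)}{(\omega/2)^2}.
$$
The numerators sum to one, and $|a+P|\ge a>1$. Hence $\operatorname{Re}\Pi_1>0$ and $|\Pi_1|\le a+1$. Since $h(\omega)=1-O(\omega^2)$, we have $\Pi_1=a-1/(a+P)+O(\omega^2)$. Taking real and imaginary parts proves (4) for $\Pi_1$.

Finally, apply (3) to the increment of $\Phi$ between $e^{-\sigma k}u_k$ and $e^{-\sigma(k+1)}u_{k+1}$. Multiplying by $e^{\sigma(2k+1)}$ and summing over $k$ gives
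$$
\operatorname{Re}\int_{-\pi}^\pi d(\omega)\,\langle\tilde u-\tilde v/(4\kappa),\tilde v\rangle\,d\omega\ge0 .
$$
Thus $\Pi:=\Pi_1+d$ has all the stated properties. ∎

**Proposition 1.** *Let $G$ be Lipschitz with a zero $\alpha^\circ$. Suppose its Jacobian is almost everywhere of the form $\mu(I+D)$ with $D\in\mathcal D(\theta,\kappa)$. For suitable absolute constants $b,\Lambda$, Algorithm 1 satisfies*
$$
\|\alpha^k-\alpha^\circ\|\le C\kappa^4\exp(-ck\kappa^{-1/p})\,\|\alpha^0-\alpha^\circ\| .
$$

*Proof.* Put $\Phi(x):=G(\alpha^\circ+x)/\mu-x$. Mollifying $\Phi$ and subtracting the value at $0$ gives admissible maps that converge uniformly to $\Phi$. Each iterate converges as well, so we may assume that $\Phi$ is admissible.

*Step 1: a frequency inequality.* By (4), there are absolute constants $C_0$ and $\omega_0\le1$ such that
$$
\max\Big\{0,\ \frac\pi2-\theta-C_0\Big(\omega+\frac\sigma\omega\Big)\Big\}\le\arg\Pi(\omega)<\frac\pi2\qquad(0<\omega,\sigma\le\omega_0). \tag{7}
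$$
Set $b:=4(C_0+1)$, $\omega_1:=\min\{\omega_0,1/b\}$ and $\sigma:=1/(2b\tau)$. Take $\Lambda$ large enough that $\tau\ge b$ and $\sigma\le\omega_0$. For $0\le t\le\tau$, we have $\operatorname{Re}(1+t(1-\zeta))\ge\frac12$ on $|\zeta|\le e^\sigma$. Hence $W$ is analytic and $O(1)$ on this disc.

Evaluate $W$ at $\zeta=e^{\sigma-i\omega}$, and first let $0<\omega\le\omega_1$. The angle $\vartheta_t:=\arg(1+t(1-\zeta))$ is nonnegative and increasing in $t$. Therefore
$$
\arg W=-\omega+\vartheta_b-p\vartheta_\tau\le0 .
$$
From $\tan\vartheta_t=te^\sigma\sin\omega/(1+t-te^\sigma\cos\omega)$, we get $\tan\vartheta_b\ge b\omega/3$ and $\cot\vartheta_\tau\ge1/(4\tau\omega)$. Since $\arctan x\ge3x/4$ on $[0,1]$, it follows that $\arg W\ge C_0\omega-p\vartheta_\tau$.

If $4\tau\omega\le1$, then $\vartheta_\tau\le\pi/4$, so $\arg\Pi+\arg W\ge-\pi/2$. Otherwise $\vartheta_\tau\le\pi/2-3/(16\tau\omega)$. Using (7) and $p\pi/2=\pi-\theta$, we again find
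$$
\arg\Pi+\arg W\ge-\frac\pi2-\frac{C_0\sigma}\omega+\frac3{16\tau\omega}\ge-\frac\pi2 .
$$
Thus $\operatorname{Re}(\Pi W)\ge0$ for $|\omega|\le\omega_1$.

For $\omega_1\le|\omega|\le\pi$, we have $|1+\tau(1-\zeta)|\ge2\tau\sin(\omega_1/2)$. Hence $|\Pi W|\le C/(\Lambda\kappa)\le d(\omega)/(8\kappa)$ for large $\Lambda$. At all frequencies, therefore,
$$
\operatorname{Re}(\Pi W)+\frac{d(\omega)}{4\kappa}\ge\frac{\sigma^2}{8\kappa}. \tag{8}
$$

*Step 2: stability.* For $k\ge0$, put $u_k:=e^{\sigma k}(\alpha^k-\alpha^\circ)$ and $v_k:=\Phi_k(u_k)$. All sequences vanish for $k<0$. Algorithm 1 becomes
$$
u=f-\mathcal Wv,\qquad f_k:=e^{\sigma k}\Big(1-\sum_{j\le k}w_j\Big)u_0,
$$
where $\mathcal W$ is convolution with $(e^{\sigma j}w_j)_{j\ge1}$. Because $W(1)=1$, the function $(1-W(\zeta))/(1-\zeta)$ is analytic on $|\zeta|\le e^\sigma$. It is $O(1/\sigma)$ on the boundary, so $\|f\|_{\ell_2}\le C\|u_0\|/\sigma$.

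Suppose that $u\in\ell_2$. Substitute $\tilde u=\tilde f-W\tilde v$ in (5) and use (8). This gives $\|v\|_{\ell_2}\le64\kappa\sigma^{-2}\|f\|_{\ell_2}$, and hence
$$
\|u\|_{\ell_2}\le\Gamma\|f\|_{\ell_2},\qquad\Gamma:=C\kappa\sigma^{-2}. \tag{9}
$$
This argument applies to any $f\in\ell_2$, and to $\rho\Phi$ for any $\rho\in[0,1]$.

We show that $u\in\ell_2$ by the homotopy argument of [14]. Call $\rho$ good if the solution for $\rho\Phi$ lies in $\ell_2$ for every $f\in\ell_2$. Clearly $0$ is good. If $\rho$ is good, causality extends (9) to the truncated norms $\|\cdot\|_{[0,n]}$. The solution for another value $\rho'$ then satisfies
$$
\|u\|_{[0,n]}\le\Gamma\|f\|_{\ell_2}+\Gamma\kappa\|\mathcal W\|\,|\rho'-\rho|\,\|u\|_{[0,n]} .
$$
Every $\rho'$ within a fixed distance of $\rho$ is therefore good, so $1$ is good. Now (9) gives $\|u_k\|\le C\kappa\sigma^{-3}\|u_0\|$. Since $\sigma=c\kappa^{-1/p}$, the claim follows. ∎

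**Theorem 1.** *For every reversible stopping problem and every $\alpha^0$, Algorithm 1 with $(\mu,\kappa,\theta)=(1/H,2H,\pi/6)$ satisfies*
$$
\|\alpha^k-\alpha^\star\|_\infty\le CH^4\nu_{\min}^{-1/2}\exp(-ckH^{-3/5})\,\|\alpha^0-\alpha^\star\|_\infty .
$$

*Proof.* The Jacobians of $G$ are $I-\gamma Q=H^{-1}\big(I+\gamma H(I-Q)\big)$. By Lemma 1, Proposition 1 applies with $p=5/3$. Finally, $\nu_{\min}^{1/2}\|x\|_\infty\le\|x\|\le\|x\|_\infty$. ∎

The bound allows ties in (1) and makes no assumption on the sensor.

**Theorem 2.** *Let $T$ be symmetric, let $0<\epsilon,\delta\le1/2$, and let $\ell=\log(2N|\mathcal S|/\delta)$. There is an Anderson-type method for $\hat F$ with the following property. With probability at least $1-\delta$, it reduces $\|\alpha-\hat\alpha\|_\infty$ by the factor $\epsilon$, from every initial vector, within*
$$
C\Big[H^{3/5}+H\Big(\frac{\ell^3\log H}{N}\Big)^{2/5}\Big]\log(H|\mathcal S|)\log\frac1\epsilon
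$$
*iterations.*

*Proof.* If $\lambda_0>1$, fixed-point iteration suffices. Otherwise, we work on the event of Lemma 2 and use proximal rounds, as in [22]. A round starts at a vector $\bar\alpha$ and applies Algorithm 1 to
$$
\alpha\mapsto\hat G(\alpha)+2\lambda_0(\alpha-\bar\alpha),
$$
with $\mu:=1/H+\lambda_0$, $\kappa:=21/\mu$ and $\theta:=\hat\theta$. The resulting method is of Anderson type.

The Jacobians of this map are
$$
\mu I+\gamma\big((1+\lambda_0)I-Q\big)+(1-\gamma)\lambda_0I,
$$
so Proposition 1 applies. Since $1/p=3/5+O(1/\log H)$ and $\kappa\le21H$, we have $\kappa^{1/p}=O(\mu^{-3/5})$.

The zero $\alpha^\circ$ of the map is the fixed point of the contraction $\alpha\mapsto(\hat F\alpha+2\lambda_0\bar\alpha)/(1+2\lambda_0)$. Consequently,
$$
\|\alpha^\circ-\hat\alpha\|_\infty\le(1-\chi)\|\bar\alpha-\hat\alpha\|_\infty,\qquad\chi:=\frac1{1+2\lambda_0H}\ge\frac1{2\mu H}.
$$
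The initial distance to $\alpha^\circ$ is at most $2\|\bar\alpha-\hat\alpha\|_\infty$. After $O(\mu^{-3/5}\log(H|\mathcal S|))$ iterations, it has shrunk by the factor $\chi/4$. Each round thus reduces the distance to $\hat\alpha$ by the factor $1-\chi/2$, and $O(\mu H\log(1/\epsilon))$ rounds suffice. The claim follows from $H\mu^{2/5}\le H^{3/5}+H\lambda_0^{2/5}$. ∎

## IV. Worst-Case Problems

All problems in this section have one terminal action, three deterministic observations, and a symmetric matrix $T$. Unassigned transition probability is placed on the diagonal. The model-based case is included by taking $\hat T=T$.

### A. Setup

Fix an iteration budget $n$, and put $z_0:=-(1-\gamma)/\gamma$, so that $|z_0|\le2/H$. Each problem will have a set of *main states* and a matrix $A$ indexed by them. Near $\hat\alpha$, the main components of the residual will be
$$
\hat G(\alpha)_{\rm main}=\gamma(A-z_0I)(\alpha-\hat\alpha)_{\rm main}. \tag{10}
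$$

**Lemma 4.** *Assume (10), and let $e$ be supported on the main states with $\|e\|_\infty=1$. For every Anderson-type method, there is $\alpha^0\ne\hat\alpha$ such that, for each $k\le n$,*
$$
\|\alpha^k-\hat\alpha\|_\infty\ge\|q(A)e\|_\infty\,\|\alpha^0-\hat\alpha\|_\infty
$$
*for some polynomial $q$ of degree at most $k$ with $q(z_0)=1$.*

*Proof.* The piecewise affine map $x\mapsto\hat G(\hat\alpha+x)$ agrees near $0$ with a positively homogeneous map. Run the coefficient rule for $n$ steps on that map, starting from $e$. By scale invariance, multiplying this run by a small $t>0$ gives the errors of the actual run from $\hat\alpha+te$, and (10) holds throughout. By induction, the main components of the $k$th error have the form $tq(A)e$ with $q$ as stated. ∎

Let $0<\eta\le\min\{1/20,1/\log H\}$. A *track* with rate $a\le1/8$ has main states $s\in\mathbb Z_{3n}$ and one decoy state $s^*$ for each $s$. Its transitions are
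$$
T(s,s\pm1)=a,\qquad T(s,s^*)=T(s^*,s)=\eta a .
$$
Its observations and rewards are as follows.

| State | Observation | $r$ | $\psi$ |
|---|---|---|---|
| $s$ | $s \bmod 3$ | $-\gamma a$ | $-1$ |
| $s^*$ | $(s+1) \bmod 3$ | $-2/\eta$ | $2/\eta$ |

Call a track *regular* if all the entries $\hat T(s,s\pm1)$ and $\hat T(s,s^*)$ have relative error at most $\eta$. Given $x_0\in[1/H,1/100]$, we take one disjoint track for each rate $a_j:=(1-\eta)^j/8$ with $j\ge0$ and $a_j\ge x_0/2$. On each track, $e$ is the indicator of state $0$.

**Lemma 5.** *If all tracks are regular, then (10) holds. Moreover, every polynomial $q$ of degree at most $k\le n$ satisfies*
$$
|q(z)|\le(k+1)\,\|q(A)e\|_\infty\exp(Ckx_0^{3/5})\qquad(|z|\le4x_0).
$$

*Proof.* *Step 1: the decisions.* On one track, consider the closed set where $|\alpha(s)|\le\frac12$ and $\alpha(s^*)\le0$ for all $s$. From state $s$, continuing is better after the observations $s$ and $s-1$, because $\alpha>\psi$ on the main states.

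After the observation $s+1$, the stopping term in (1) is $-\hat T(s,s+1)+2\hat T(s,s^*)/\eta$. It lies within $3\eta a$ of $a$, while the continuing term is at most $(1+\eta)a/2$. Stopping is therefore strictly better. It follows that
$$
|(\hat F\alpha)(s)|\le\tfrac12\big(1-(1-\eta)a\big)+3\eta a\le\tfrac12,\qquad(\hat F\alpha)(s^*)\le0 .
$$
The set is invariant, so it contains $\hat\alpha$. Thus (10) holds with
$$
(Ax)(s)=d_sx(s)-l_sx(s-1),\qquad d_s:=1-\hat T(s,s),\quad l_s:=\hat T(s,s-1).
$$
Here $|d_s-2a|\le4\eta a$ and $l_s\ge(1-\eta)a$.

*Step 2: a bound on a sector.* Put $y_0:=1$ and $y_{s+1}:=y_s(d_s-z)/l_{s+1}$. Since $A^je$ is supported on $\{0,\dots,j\}$, induction on $j$ gives $\sum_{s=0}^ky_s(A^je)(s)=z^j$ for $j\le k$. If $|z-2a|\le(1-5\eta)a$, then all $|y_s|\le1$. Hence
$$
|q(z)|\le B:=(k+1)\|q(A)e\|_\infty .
$$

For any $a\in[x_0/2,1/8]$, the disc $|z-2a|\le(1-7\eta)a$ lies in the disc just obtained for the smallest $a_j\ge a$. Define $\theta_1$ by $\sin\theta_1=(1-7\eta)/2$. Choosing $2a=|z|/\cos(\arg z)$ shows that $|q(z)|\le B$ whenever $z\in\Sigma_{\theta_1}$ and $x_0\le|z|\le1/5$.

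*Step 3: growth outside the sector.* Let $q_1(w):=q(x_0+w/10)$. Then $|q_1|\le B$ on $\Sigma_{\theta_1}\cap\{|w|\le1\}$. By Bernstein's growth inequality, a polynomial of degree at most $k$ bounded by $B$ on $[-1,1]$ has modulus at most $B(|x|+\sqrt{|x|^2+1})^k$ at $x\in\mathbb C$. Applying this to the segment $[0,1]$ gives $|q_1|\le7^kB$ on the unit disc.

Put $\beta:=\pi/(2\pi-2\theta_1)$. The map $\xi=(-w)^\beta$ sends the part of the unit disc outside $\Sigma_{\theta_1}$ onto the right half-disc. The harmonic function $\frac2\pi\arg\frac{1+i\xi}{1-i\xi}$ equals $0$ on the diameter and $1$ on the arc, and it is at most $2|\xi|$. The maximum principle gives
$$
|q_1(w)|\le B\exp\big(2k|w|^\beta\log7\big)\qquad(|w|\le1).
$$
If $|z|\le4x_0$, then $|w|\le50x_0$. Since $\beta=3/5-O(1/\log H)$ and $x_0\ge1/H$, we have $x_0^\beta=O(x_0^{3/5})$. ∎

### B. Model-Based Method

**Theorem 3.** *For every $n\ge1$, there is a symmetric stopping problem with $O(n\log^2H)$ states on which every Anderson-type method has an initial vector $\alpha^0\neq\alpha^\star$ with*
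$$
\|\alpha^k-\alpha^\star\|_\infty\ge\frac{\exp(-CkH^{-3/5})}{k+1}\,\|\alpha^0-\alpha^\star\|_\infty\qquad(k\le n).
$$

*Proof.* Take $\eta=1/(20\log H)$ and $x_0=1/H$. There are $O(\log^2H)$ tracks, and all are regular because $\hat T=T$. Apply Lemma 5 at $z=z_0$ to the polynomial of Lemma 4. ∎

For $\epsilon\le H^{-2}$, take $n=\lceil H^{3/5}\log(1/\epsilon)\rceil$. Reducing the error by the factor $\epsilon$ then requires $\Omega(H^{3/5}\log(1/\epsilon))$ iterations. Theorem 1 matches this on these problems up to an absolute constant. The same problems have $T\succeq0$, so their QMDP equations can be solved at the order $H^{1/2}$.

### C. Simulation-Based Method

To obtain the term $H/N^{2/5}$, we add a component that has no drift under $T$ but drifts under $\hat T$. It is classical that a walk in a random environment can behave unlike its averaged chain [23]. Here the environment is created by the simulator.

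Let $K$ be a large integer with $N\ge K^8$. The *ratchet* has hubs $h_0,\dots,h_n$. Consecutive hubs are joined by $K^6$ disjoint channels $h_i\leftrightarrow u\leftrightarrow v\leftrightarrow h_{i+1}$. The three edges of a channel have probabilities $K/N$, $K/N$ and $2K/N$, respectively, in both directions.

The running reward is zero. The hub $h_n$ emits the observation $1$ and has $\psi=1$. All other states emit $0$, have $\psi=-1$, and are the main states.

The set $0\le\alpha\le\gamma$ is invariant under $\hat F$. Near $\hat\alpha$, the agent therefore stops exactly when it observes $1$. Hence (10) holds with $A$ the restriction of $I-\hat T$ to the main states. On these states we take $e:=\hat T(\cdot,h_n)$.

**Lemma 6.** *There is $x_1$ of order $1/(K^{13}N)$ such that, with probability at least $1-CnK^6e^{-cK}$, every polynomial $q$ of degree at most $n$ satisfies*
$$
|q(z)|\le CnK^9N\,\|q(A)e\|_\infty\qquad(|z-x_1|\le x_1).
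$$

*Proof.* Consider the continuous-time chain with generator $\hat T-I$, stopped at $h_n$.

*Step 1: the bias of one channel.* Let $\xi_1,\xi_2,\xi_3,\xi_4$ count the sampled transitions $u\to h_i$, $u\to v$, $v\to u$ and $v\to h_{i+1}$. Their means are $K,K,K,2K$. Put $\Delta:=\xi_1\xi_3+\xi_1\xi_4+\xi_2\xi_4$.

Starting from $u$, the chain exits the channel at $h_{i+1}$ with probability $P^+:=\xi_2\xi_4/\Delta$. Starting from $v$, it exits at $h_i$ with probability $P^-:=\xi_1\xi_3/\Delta$. We interpret $0/0$ as $0$.

Let $\mathbb E'$ denote expectation with $N-1$ samples at each of $u$ and $v$, and put $S:=\Delta+\xi_1+\xi_4+1$. Size-biasing the two independent multinomial distributions gives
$$
\mathbb EP^+=2K^2\,\mathbb E'\frac1{S+\xi_2},\qquad\mathbb EP^-=K^2\,\mathbb E'\frac1{S+\xi_3}.
$$
Consequently,
$$
\mathbb EP^+-2\,\mathbb EP^-=2K^2\,\mathbb E'[(\xi_3-\xi_2)g],\qquad g:=\frac1{(S+\xi_2)(S+\xi_3)}\le1 .
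$$

Expand $g$ to first order about the mean of $\xi$. The constant term contributes zero. Within distance $K/2$ of the mean, the first and second derivatives of $g$ are $O(K^{-5})$ and $O(K^{-6})$. The complementary event has probability $O(e^{-cK})$. Since the third absolute central moments are $O(K^{3/2})$, the remainder contributes $O(K^{-9/2})$ to the expectation.

The variances of $\xi_2$ and $\xi_3$ are both $K+O(K^2/N)$, and the covariances of distinct counts are $O(K^2/N)$. At the mean,
$$
\partial_3g-\partial_2g=\frac{2(\xi_4-\xi_1)}{(S+\xi_2)^3}=\frac2{125K^5}\big(1+O(1/K)\big).
$$
We conclude that
$$
\mathbb EP^+-2\,\mathbb EP^-=\frac4{125K^2}+O(K^{-5/2}). \tag{11}
$$
Also, $\mathbb EP^+\to2/5$ as $K\to\infty$.

*Step 2: drift at every hub.* Let $f_i^+:=\sum_u\hat T(h_i,u)P^+$, summed over the channels to the right of $h_i$. Let $f_i^-:=\sum_v\hat T(h_i,v)P^-$, summed over those to its left, with $f_0^-=0$.

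Apply Hoeffding's inequality to the $K^6$ independent channels on each side. Then condition on them and apply Chernoff's inequality to the $N$ samples at the hub. With the probability stated in the lemma,
$$
f_i^+=\frac{K^7}N\big(\mathbb EP^++O(K^{-5/2})\big),\qquad f_i^-=\frac{K^7}N\big(2\,\mathbb EP^-+O(K^{-5/2})\big)
$$
for all $i<n$, apart from $f_0^-$. We may also require that all channel counts are at least $K/2$ and that every hub has exit rate at most $6K^7/N$. By (11), for $\chi:=c/K^2$ and large $K$,
$$
f_i^-\le(1-2\chi)f_i^+,\qquad f_i^+\ge K^7/(3N).
$$

*Step 3: a Lyapunov function.* Let cell $i$ consist of $h_i$ and the channels to its right. Put $\rho:=1-\chi$. Let $V_0(h_i):=\rho^i$, and extend $V_0$ harmonically into the channels. Then
$$
\big((I-\hat T)V_0\big)(h_i)=\chi\rho^i(f_i^+-f_i^-/\rho)\ge\chi^2\rho^iK^7/(3N).
$$

For a channel state $s$, let $t(s)\le2N/K$ be the mean time to reach a hub, and put $t=0$ at the hubs. On cell $i$, define
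$$
V:=V_0+2\lambda\rho^it,\qquad\lambda:=\chi^2K/(200N),
$$
and let $V(h_n):=\rho^n$. At channel states, $(I-\hat T)V=2\lambda\rho^i$. At $h_i$, the added term lowers $(I-\hat T)V$ by at most $48\lambda K^6\rho^i$, which leaves at least $2\lambda\rho^i$. Since $\rho^i/2\le V\le2\rho^i$ on cell $i$,
$$
(I-\hat T)V\ge\lambda V\quad\text{on the main states}. \tag{12}
$$

*Step 4: the polynomial bound.* Let $\tau_i$ be the passage time from $h_i$ to $h_{i+1}$. With the samples held fixed, put $\varphi_i(z):=\mathbb Ee^{z\tau_i}$. By (12) and optional stopping, $\varphi_i(\lambda)\le1/\rho\le2$. Therefore
$$
|\varphi_i(z)-1-z\,\mathbb E\tau_i|\le2|z|^2/\lambda^2\qquad(|z|\le\lambda).
$$
The holding time at $h_i$ gives $\mathbb E\tau_i\ge N/(6K^7)$. Set $x_1:=\lambda^2N/(24K^7)$. On the disc $|z-x_1|\le x_1$, we have $|z|\le\lambda/2$ and $|z|^2\le2x_1\operatorname{Re}z$. Hence $|\varphi_i(z)|\ge1$ there.

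Fix $z$ in this disc, and put $y^\top:=\mathbf 1_{h_0}^\top(A-zI)^{-1}$. By (12), the resolvent equals $\int_0^\infty e^{zt}e^{-tA}dt$. For $s$ in cell $i$, its $(h_i,s)$ entry has modulus at most $V(h_i)/\big(V(s)(\lambda-|z|)\big)\le4/\lambda$. Every path from $h_0$ to $s$ passes through $h_i$, so the strong Markov property gives
$$
y_s=\varphi_0\cdots\varphi_{i-1}\,(A-zI)^{-1}(h_i,s),\qquad y^\top e=\varphi_0\cdots\varphi_{n-1}.
$$
Thus $|y_s|\le4|y^\top e|/\lambda$ for every main state $s$.

Finally, the support of $e$ is at distance at least $3n-1$ from $h_0$. Writing $q(A)-q(z)I=(A-zI)q_2(A)$ with $\deg q_2<n$ shows that $y^\top q(A)e=q(z)\,y^\top e$. There are $O(nK^6)$ main states and $1/\lambda=O(K^3N)$, which proves the claim. ∎

**Theorem 4.** *Let $n\ge1$ and $0<\delta\le1/2$. Put $K:=\lceil C\log(nH/\delta)\rceil$ for a large absolute constant $C$, and suppose that $N_*:=\min\{N,H\}\ge K^8$. There is a symmetric stopping problem with $O(nK^6)$ states for which the following holds with probability at least $1-\delta$. Every Anderson-type method for $\hat F$ has an initial vector $\alpha^0\ne\hat\alpha$ with*
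$$
\|\alpha^k-\hat\alpha\|_\infty\ge\frac1{nH^3}\exp\Big(-CK^{16}\,\frac{kN_*^{2/5}}H\Big)\|\alpha^0-\hat\alpha\|_\infty\qquad(k\le n).
$$

*Proof.* Take the tracks with $\eta:=1/K$ and $x_0:=2K^4/N_*$. If $N\le H$, add a disjoint ratchet. Every count in the definition of a regular track has mean at least $K^3$. By Chernoff's inequality, it has relative error above $1/K$ with probability at most $2e^{-K/3}$. The conclusions of Lemma 5 and, when $N\le H$, of Lemma 6 therefore hold with probability at least $1-\delta$.

Let $q$ be the polynomial of Lemma 4, and put $B:=nH^3\|q(A)e\|_\infty$. Lemma 5 gives
$$
|q(z)|\le B\exp(Ckx_0^{3/5})\qquad(|z|\le4x_0). \tag{13}
$$
If $N>H$, evaluating (13) at $z_0$ completes the proof.

Suppose that $N\le H$. Lemma 6 gives $|q|\le B$ on $|z-x_1|\le x_1$, while (13) holds on $|z-x_1|\le2x_1$. If $|z_0|\le x_1$, Hadamard's three-circles theorem yields
$$
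1=|q(z_0)|\le B\exp\big(Ckx_0^{3/5}|z_0|/x_1\big).
$$
If $|z_0|>x_1$, the same inequality follows directly from (13). Finally, $x_0^{3/5}|z_0|/x_1\le CK^{16}N^{2/5}/H$. ∎

Take $n=\lceil H\rceil$ and $\delta=1/H$. Reducing the error by the factor $H^{-5}$ then requires $H/N_*^{2/5}$ iterations, up to a power of $\log H$. Since $H/N_*^{2/5}$ has the same order as $H^{3/5}+H/N^{2/5}$, Theorem 2 is sharp up to logarithms once $N$ exceeds a fixed power of $\log H$.

This is a worst-case counterpart of the observation in [3]. Additional samples reduce the optimal iteration count until $N$ is about $H$, and they give no further polynomial gain beyond that point. The benchmarks of [3] have several moving actions, so the theorems do not predict their measured counts.

## V. Conclusions and Future Work

For reversible stopping problems, the optimal horizon exponent of Anderson-type methods on the FIB equation is $3/5$. With symmetric dynamics and $N$ retained samples per state, the optimal speed-up over fixed-point iteration is $\min\{H,N\}^{2/5}$, up to logarithmic factors.

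The lower bounds cover AA-FIB for every choice of memory, regularization and safeguarding parameters. They do not cover methods that work directly with the transition matrix, such as policy iteration. The upper bounds use fixed weights and full memory, and the constants have not been optimized. In the simulation setting, accuracy is measured against $\hat\alpha$, so the statistical error $\hat\alpha-\alpha^\star$ is a separate matter.

Three questions remain open: $(i)$ whether least-squares weights with short memory can attain these rates, $(ii)$ what the correct logarithmic factors are, and $(iii)$ how the sample-size law changes when $\nu$ is far from uniform.
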